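# Gaussian Graphical Model Selection from Size Constrained Measurements: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dasarathy showed that a Gaussian graphical model with $p$ vertices and degree at most $d$, whose partial correlations are suitably bounded, can be learnt from about $C_0^d\binom p2\log p$ scalar samples even if only two variables can be measured at a time. We give a short and complete proof of this theorem. The original argument follows the estimation error through every level of a nonlinear recursion. We instead bound the relative error of one quadratic form, which conditioning cannot increase. The proof uses only orthogonal projection and the chi-squared tail bound. It gives an explicit $C_0$ and removes an iterated logarithm. We then deduce guarantees for measurements of $r$ variables and for interactive sampling.**

***Index Terms*—Gaussian graphical models, partial correlation, sample complexity, active learning**

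## I. Introduction

The graph of a Gaussian graphical model records which variables interact directly. A standard way to learn it is to test which partial correlations vanish. When all variables are observed together, each empirical partial correlation is distributed like an ordinary empirical correlation, and the analysis of the tests rests on this fact [2].

In applications such as neural imaging and sensor networks, only a few variables can be recorded at once. Different correlations are then estimated from different samples, and the matrix they form need not even be positive semidefinite. Dasarathy [1] formalized this setting. His main result, [1, Theorem 1], states that the tests still recover the graph from measurements of pairs, with a number of samples per pair that is exponential in the degree and logarithmic in the number of variables.

We know of two routes to such a guarantee. The proof sketched in [1] bounds the derivatives of the recursion for partial correlations (the calculation is omitted there) and inducts on the size of the conditioning set. To complete it, one must also keep every intermediate estimate away from the singularities at $\pm1$. It then imports a tail bound from [2], which is derived from Hotelling's formula for the density of the empirical correlation [3]. The second route is that of Harris and Drton [4], who studied the same propagation of errors for rank correlations. They use three lemmas, on perturbing a matrix inverse, on its diagonal, and on normalizing its entries. Their bound involves a smallest eigenvalue, which they relate to the partial correlations by compactness, with no rate in $d$.

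The proof below needs no derivative bounds, induction on errors, matrix inverses or exact densities. Its idea is that a conditional variance is a minimum of a quadratic form. If two forms agree within a factor $1\pm\theta$, then so do their minima, however many variables are eliminated. It remains to pass from variances to correlations. A three-line lemma does this, and the same lemma gives the concentration of the empirical correlations.

The ingredients are known, and our contribution is to obtain the theorem from them. Identities (2) and (3) below go back to Yule [5]. The comparison of minima is the monotonicity of Schur complements (see, e.g., [6]). The polarization argument in Lemma 1 is familiar from restricted isometries [7, Lemma 2.1]. The closest uses of these ideas that we know are by Davenport and Wakin [8, Lemmas 3.1 and 3.2], who combine polarization with projecting out a set of columns, and by Kelner et al. [9, Lemma 5.12], who show that Schur complements of an approximate covariance matrix approximately retain conditional independences.

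Section III proves the main theorem. Sections IV and V derive the extensions considered in [1].

## II. Problem Setup and Notation

Let $G=([p],E)$ be a graph with $p\ge2$. Vertex $i$ has neighborhood $N(i)$ and degree $d_i\le d$, where $d\ge1$. Let $X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, be Markov with respect to $G$. Thus the partial correlation $\rho_{ij|S}$ vanishes whenever $S$ separates $i$ from $j$ [10]. In this notation $i\ne j$ and $i,j\notin S$ throughout. True and empirical correlations are unchanged by rescaling the variables, so we may assume $\Sigma_{ii}=1$.

An *$r$-constrained algorithm* makes *measurements*, each an independent draw of $X_B$ for some set $B$ of at most $r$ vertices. Such a measurement yields $|B|$ scalars, and $n_{\rm tot}$ denotes the total number of scalars. For a confidence parameter $\delta\in(0,1)$ we put $L=\log(p^2/\delta)$. We write $a=(1\pm\theta)b$ for $|a-b|\le\theta b$.

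We regard the $X_i$ as vectors with inner product $\langle X_i,X_j\rangle=\mathbb E[X_iX_j]$. Let $X_i^S$ be the component of $X_i$ orthogonal to the span of $\{X_k:k\in S\}$. Then $\rho_{ij|S}=\cos(X_i^S,X_j^S)$, where $\cos(u,v)=\langle u,v\rangle/(\|u\|\|v\|)$, and
$$
\|x_iX_i^S+x_jX_j^S\|^2=\min_{x_S\in\mathbb R^S}\Big\|\sum_{a\in S\cup\{i,j\}}x_aX_a\Big\|^2. \tag{1}
$$
With $e_a=X_a^S/\|X_a^S\|$, one Gram–Schmidt step reads $X_i^{S\cup\{k\}}=\|X_i^S\|(e_i-\rho_{ik|S}\,e_k)$. Taking norms and cosines gives
$$
\|X_i^{S\cup\{k\}}\|^2=(1-\rho_{ik|S}^2)\,\|X_i^S\|^2, \tag{2}
$$
$$
\rho_{ij|S\cup\{k\}}=\frac{\rho_{ij|S}-\rho_{ik|S}\,\rho_{jk|S}}{\sqrt{(1-\rho_{ik|S}^2)(1-\rho_{jk|S}^2)}}. \tag{3}
$$
These definitions and identities apply to any linearly independent vectors in a real inner product space.

We also use the standard tail bound (see, e.g., [11, Chapter 2])
$$
\mathbb P\big[\,|\chi_n^2/n-1|>\varepsilon\,\big]\le2e^{-n\varepsilon^2/8},\qquad 0<\varepsilon<1. \tag{4}
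$$
This is Chernoff's bound at $\lambda=\pm\varepsilon/4$, because a standard normal $Z$ satisfies $\mathbb E e^{\lambda(Z^2-1)}=e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$.

## III. The case of $r=2$

We first recall the algorithm of [1].

**Algorithm 1** (input: a threshold $\eta>0$)

1. Measure each pair $\{i,j\}$ $n$ times, so that $n_{\rm tot}=2n\binom p2$. Let $\widehat\rho_{ij}$ be the empirical correlation, that is, the cosine between the two data vectors in $\mathbb R^n$.
2. Starting from these values, compute $\widehat\rho_{ij|S}$ for $|S|\le d$ by the recursion (3).
3. Starting from the complete graph, delete $\{i,j\}$ if $|\widehat\rho_{ij|S}|<\eta$ for some $|S|\le d$. Return the remaining edges.

The assumptions are those of [1], with the absolute values made explicit. Here $m,M\in(0,1)$.

**(A1)** Faithfulness: $\rho_{ij|S}=0$ only if $S$ separates $i$ from $j$ in $G$.

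**(A2)** Whenever $|S|\le d$, either $\rho_{ij|S}=0$ or $m\le|\rho_{ij|S}|\le M$.

**Theorem 1.** *Assume (A1) and (A2), let $\delta\in(0,1)$, and put $C_0=2^{18}m^{-2}(1-M^2)^{-4}$. With $\eta=m/2$, Algorithm 1 returns $E$ with probability greater than $1-\delta$ whenever*
$$
n_{\rm tot}\ge C_0^d\binom p2\log\frac{p^2}{\delta}. \tag{5}
$$

The condition in [1] has an additional factor $\log\big(\binom p2/\delta\big)$ inside the logarithm, so Theorem 1 implies the result stated there.[^1]

[^1]: That factor is at least $1$ unless $p=2$ and $\delta>1/e$. In this corner the bound printed in [1] becomes negative as $\delta\to1$, so it cannot be taken literally. Theorem 1 holds there too.

The proof uses the following observation twice.

**Lemma 1.** *Let $|\rho|\le1$ and $0<\theta<1$. Suppose that vectors $u,v$ satisfy*
$$
\|su+tv\|^2=(1\pm\theta)(s^2+2\rho st+t^2)
$$
*for $(s,t)=(1,0),(0,1),(1,1),(1,-1)$. Then $|\cos(u,v)-\rho|\le2\theta$.*

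*Proof:* The number $4\langle u,v\rangle=\|u+v\|^2-\|u-v\|^2$ differs from $4\rho$ by at most $\theta(2+2\rho)+\theta(2-2\rho)=4\theta$. Also $\|u\|\|v\|\in[1-\theta,1+\theta]$, so $\langle u,v\rangle=\|u\|\|v\|\cos(u,v)$ differs from $\cos(u,v)$ by at most $\theta$. ■

For use in the later sections, we state the main estimate for any set of vertices and any order of conditioning. The samples used for different pairs need not be independent.

**Lemma 2.** *Assume (A2). Let $U\subseteq[p]$ and $1\le\ell\le d$. Suppose that each $\widehat\rho_{ij}$ with $i,j\in U$ is computed from $n$ independent copies of $(X_i,X_j)$, where*
$$
n\ge\frac{800\,(\ell+2)^4}{m^2(1-M^2)^{2\ell+2}}\,\log\frac{4p^2}{\delta}. \tag{6}
$$
*Then, with probability greater than $1-\delta$, every $\widehat\rho_{ij|S}$ with $S\cup\{i,j\}\subseteq U$ and $|S|\le\ell$ is well defined and satisfies $|\widehat\rho_{ij|S}-\rho_{ij|S}|<m/2$.*

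*Proof:* Put $\theta=m/5$, $\gamma=(1-M^2)^{\ell+1}$ and $\varepsilon=\theta\gamma/(2(\ell+2)^2)$. Then (6) reads $n\ge8\varepsilon^{-2}\log(4p^2/\delta)$.

*Sampling.* Let $u,v\in\mathbb R^n$ be the data vectors of a pair $\{i,j\}$, divided by $\sqrt n$. Then $\|su+tv\|^2$ is distributed as $(s^2+2\rho_{ij}st+t^2)\chi_n^2/n$. By (4) and Lemma 1, outside an event of probability at most $8\binom p2e^{-n\varepsilon^2/8}<\delta$,
$$
|\widehat\rho_{ij}-\rho_{ij}|\le2\varepsilon\quad\text{for all pairs in }U. \tag{7}
$$
Assume (7) from now on.

*Relative error.* Fix $T=S\cup\{i,j\}\subseteq U$ with $|S|\le\ell$. Let $R$ and $\widehat R$ be the $T\times T$ matrices of true and empirical correlations, both with unit diagonal. Given $x\in\mathbb R^T$, let $x_b$ be a coordinate of largest absolute value. Projecting out the other variables, and applying (2) and (A2) once for each of them, we get
$$
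x^\intercal Rx=\Big\|\sum_{a\in T}x_aX_a\Big\|^2\ge x_b^2\,\|X_b^{T\setminus\{b\}}\|^2\ge\gamma x_b^2 .
$$
Together with (7), this gives
$$
|x^\intercal\widehat Rx-x^\intercal Rx|\le2\varepsilon(\ell+2)^2x_b^2=\theta\gamma x_b^2\le\theta\,x^\intercal Rx. \tag{8}
$$

*Conditioning.* By (8), $\widehat R$ is positive definite, so it is the Gram matrix of linearly independent unit vectors $(Y_a)_{a\in T}$. Their partial correlations start from the entries of $\widehat R$ and obey (3). Hence the recursion is well defined and returns $\widehat\rho_{ij|S}=\cos(Y_i^S,Y_j^S)$.

Now (8) says that $\|\sum_a x_aY_a\|^2=(1\pm\theta)\|\sum_a x_aX_a\|^2$ for every $x$. Minimizing over $x_S$ and using (1), we obtain
$$
\|x_iY_i^S+x_jY_j^S\|^2=(1\pm\theta)\,\|x_iX_i^S+x_jX_j^S\|^2 .
$$
With $x_i=s/\|X_i^S\|$ and $x_j=t/\|X_j^S\|$, this is the hypothesis of Lemma 1 for $u=Y_i^S/\|X_i^S\|$, $v=Y_j^S/\|X_j^S\|$ and $\rho=\rho_{ij|S}$. Therefore $|\widehat\rho_{ij|S}-\rho_{ij|S}|\le2\theta<m/2$. ■

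*Proof of Theorem 1:* We have $\ell+2\le3^\ell$, $2\ell+2\le4\ell$, $\log(4p^2/\delta)\le2L$ and $3200\cdot81<2^{18}$. Hence (6) holds as soon as
$$
n\ge\tfrac12C_0^\ell\log(p^2/\delta). \tag{9}
$$
For $\ell=d$ this is (5). By Lemma 2 with $U=[p]$ and by (A2), with probability greater than $1-\delta$ every test is correct: $|\widehat\rho_{ij|S}|<m/2$ exactly when $\rho_{ij|S}=0$. Each non-edge $\{i,j\}$ is then deleted, since $S=N(i)$ separates $i$ from $j$. No edge is deleted, by (A1). ■

*Remark.* If the data vectors are centered before $\widehat\rho_{ij}$ is computed, the sampling step holds with $n-1$ in place of $n$. The slack between $3200\cdot81$ and $2^{18}$ absorbs this change.

## IV. The $r\ge3$ case: Coverings

An *$r$-covering* of a set is a family of subsets, called blocks, of size at most $r$ such that every pair lies in some block. Let $m_{r,p}$ be the least number of blocks in an $r$-covering of $[p]$.

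From here on we count measurements. The number of scalars is at most $r$ times as large. The corresponding bounds of [1] must also be read in this way if their constants are to be independent of $r$: when $r=p$ we have $m_{r,p}=1$, and $\mathcal O(\log p)$ scalars would leave most variables unobserved.

**Theorem 2.** *Under (A1) and (A2), an $r$-constrained algorithm recovers $E$ with probability greater than $1-\delta$ from at most $C_0^d\,m_{r,p}\,L$ measurements.*

*Proof:* Measure each block of a smallest covering $\lfloor C_0^dL\rfloor$ times. Estimate each correlation from a fixed block containing its pair, and run steps 2 and 3 of Algorithm 1. Condition (9) holds with $\ell=d$, so the proof of Theorem 1 applies. ■

To make this explicit, [1] appeals to Rödl's nearly optimal coverings [12]. Constant factors do not matter here, so the familiar device of measuring two groups of variables at a time is enough (see, e.g., [13]). Write
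$$
b_r(q)=\max\Big\{1,\ \tbinom q2\big/\tbinom r2\Big\}.
$$

**Corollary 1.** *Every set of size $q$ has an explicit $r$-covering with at most $6b_r(q)$ blocks. Hence, for $2\le r\le p$, an explicit algorithm has the recovery guarantee of Theorem 2 with at most $(6C_0)^dL\binom p2/\binom r2$ measurements.*

*Proof:* If $q\le r$, use one block. Otherwise put $s=\lfloor r/2\rfloor$, split the set into $k=\lceil q/s\rceil$ groups of size at most $s$, and take all unions of two groups. Since $\binom r2\le3s^2$, the number of blocks is
$$
\tbinom k2\le(k-1)^2\le(q-1)^2/s^2\le6\tbinom q2\big/\tbinom r2 .
$$
Use this covering in the proof of Theorem 2. ■

## V. Active Learning from Size Constrained Measurements

The interactive algorithm of [1], which adapts AdPaCT [14], stops sampling a vertex once its neighborhood and those of its neighbors are known. Below, $F$ is the set of vertices whose neighborhoods have been found, and $U$ is the set still being sampled. The pseudocode in [1] searches over sets of size exactly $\ell$. We follow its accompanying text and [14], and take a smallest admissible set of size at most $\ell$.

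**Algorithm 2** (SC-AdPaCT). Set $F=\emptyset$ and $U=[p]$. For $\ell=1,2,4,\dots$, until $F=[p]$:

1. Cover $U$ as in Corollary 1, and estimate all correlations in $U$ from $\lfloor(2C_0)^\ell L\rfloor$ fresh measurements of each block.
2. For each $i\notin F$, examine the sets $S\subseteq U\setminus\{i\}$ with $|S|\le\ell$ in order of increasing size. Say that $S$ *passes* if $|\widehat\rho_{ij|S}|<m/2$ for all $j\in U\setminus(S\cup\{i\})$. At the first passing set, put $\widehat N(i)=S$ and add $i$ to $F$.
3. Remove from $U$ every $i\in F$ with $\widehat N(i)\subseteq F$.

Let $p^{(1)}=p$. For $\ell\ge2$, let $p^{(\ell)}$ count the vertices that have degree at least $\ell$ or are adjacent to such a vertex. The next bound is that of [1, Theorem 3], except that the maximum in $b_r$ charges at least one block to each round.

**Theorem 3.** *Assume (A1) and (A2), and put $C_1=48C_0^2$. With probability at least $1-\delta$, Algorithm 2 finds every neighborhood correctly and its number of measurements is at most*
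$$
\sum_{\ell=1,2,4,\dots;\ \ell\le d}b_r\big(p^{(\ell)}\big)\,C_1^\ell\,\log\frac{p^2}{\delta}.
$$

*Proof:* The bookkeeping follows [14]. Given the earlier rounds, $U$ is fixed and the samples of round $\ell$ are fresh. Since $\log(2\ell p^2/\delta)\le2^\ell L$, condition (9) holds with order $\min\{\ell,d\}$ and with $\delta/(2\ell)$ in place of $\delta$. These failure probabilities sum to at most $\delta$. By Lemma 2 we may thus assume that, in every round, all tests with $|S|\le\min\{\ell,d\}$ are correct.

Suppose that the neighborhoods found before round $\ell$ are correct, and let $i\notin F$. By step 3, $i$ and all its neighbors are still in $U$. By the Markov property and (A1), a set of size at most $\min\{\ell,d\}$ passes exactly when it contains $N(i)$. So round $\ell$ returns $N(i)$ if $d_i\le\ell$, and returns nothing for $i$ otherwise.

It follows that after round $\ell$ we have $F=\{i:d_i\le\ell\}$ and $|U|=p^{(\ell+1)}\le p^{(\ell)}$. Round $1$ uses at most $12\,b_r(p)\,C_0L$ measurements. Round $2\ell$ takes place only if $\ell<d$, and it uses at most $6\,b_r(p^{(\ell)})(4C_0^2)^\ell L$. Adding these gives the bound. ■

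## References

[1] G. Dasarathy, "Gaussian graphical model selection from size constrained measurements," in *IEEE International Symposium on Information Theory*, 2019.

[2] M. Kalisch and P. Bühlmann, "Estimating high-dimensional directed acyclic graphs with the PC-algorithm," *Journal of Machine Learning Research*, vol. 8, pp. 613–636, 2007.

[3] H. Hotelling, "New light on the correlation coefficient and its transforms," *Journal of the Royal Statistical Society, Series B*, vol. 15, pp. 193–232, 1953.

[4] N. Harris and M. Drton, "PC algorithm for Gaussian copula graphical models," arXiv:1207.0242, 2012.

[5] G. U. Yule, "On the theory of correlation for any number of variables, treated by a new system of notation," *Proceedings of the Royal Society of London, Series A*, vol. 79, pp. 182–193, 1907.

[6] W. N. Anderson, Jr., "Shorted operators," *SIAM Journal on Applied Mathematics*, vol. 20, pp. 520–525, 1971.

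[7] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *Comptes Rendus Mathématique*, vol. 346, pp. 589–592, 2008.

[8] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," arXiv:0909.0083, 2009.

[9] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "On the power of preconditioning in sparse linear regression," arXiv:2106.09207, 2021.

[10] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[11] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[12] V. Rödl, "On a packing and covering problem," *European Journal of Combinatorics*, vol. 6, pp. 69–78, 1985.

[13] V. Matta, A. Santos, and A. H. Sayed, "Graph learning under partial observability," arXiv:1912.08465, 2019.

[14] G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park, "Active learning algorithms for graphical model selection," in *Artificial Intelligence and Statistics*, pp. 1356–1364, 2016.
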